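# Three Triple Contrasts Are Necessary and Sufficient for Moment-Free Recovery at the Parametric Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Comparing one replicate with a weighted average of others removes an unknown shared offset, but such a contrast keeps only one number per group. We ask how many contrasts are needed to recover the response law when its tails are unrestricted. We study the minimax squared error of the characteristic function, up to translation, on a fixed band and over a fixed weak neighbourhood of a reference law. Given $N$ pair differences and $N$ observations of each contrast, one contrast never gives consistency. No two triple contrasts attain the rate $1/N$, while three suitable ones do. For every design containing $Z_1+Z_2-2Z_3$, an explicit Diophantine quantity determines the risk within a logarithmic factor. The best companion triple contrast gives $N^{-3/4+o(1)}$, and almost every choice achieves this. Adding $Z_1+Z_2+Z_3-3Z_4$ instead gives a rate determined by the rational approximations of $\log_2 3$.

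## 1 Introduction

Repeated measurements often share a baseline that changes from one group to the next. Pair–Triple Spectral Recovery (PTSR; Anonymous, 2027) removes it with two statistics. The difference $Z_1-Z_2$ supplies the modulus of the characteristic function, and the contrast $Z_1+Z_2-2Z_3$ supplies phase. Both enter through bounded features, so the method needs no moments to be defined.

That paper notes that its triple contrast is one projection of a two-dimensional offset-free observation. We ask what the projection loses, and how many further projections repair the loss.

The triple contrast compares the phase at frequencies $t$ and $2t$. It therefore misses every phase of the form $t\cos(2\pi k\log_2|t|)$. A further contrast compares frequencies in other ratios. It nearly misses the $k$-th mode when $k$ times the base-two logarithms of those ratios are all close to integers. Heavy tails let a law carry modes of arbitrarily high order, so these near misses determine the risk.

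**Contributions.** We construct an estimator that combines finitely many scalar contrasts (Section 3). We prove that it is minimax within a logarithmic factor, and we characterize exactly when the parametric rate holds (Section 4.1). We deduce that the least number of triple contrasts attaining that rate is three (Section 4.2). We also find the exact order of the risk for the pair–triple–quadruple design, and for the original pair–triple design under a tail bound (Sections 4.3 and 4.4).

## 2 Learning from scalar contrasts

### 2.1 Observations and target

We work at one covariate value with one group design. Replicates are $Z_r=M+X_r$, where $M$ is an arbitrary shared offset and the unshifted totals $X_r$ are independent with law $Q$ and characteristic function $\Phi$.

A *contrast* is specified by positive weights $p=(p_1,\dots,p_m)$ with $m\ge2$ and $\sum_ip_i=1$:

$$C_p=\sum_{i=1}^mp_iZ_i-Z_{m+1},\qquad \Phi_p(t)=\mathbb Ee^{itC_p}=\Phi(-t)\prod_i\Phi(p_it).$$

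A *triple contrast* has $p=(a,1-a)$ and is indexed by $a\in(0,1)$. Up to scaling and relabelling, every zero-sum combination of three replicates with nonzero coefficients has this form. PTSR uses $C_{1/2}$.

A *design* $\mathcal D$ is a finite set of contrasts. We observe $N\ge2$ copies of $D=Z_1-Z_2$ and $N$ copies of each $C_p$, $p\in\mathcal D$, all from separate independent groups.

Fix any reference law $Q_0$ whose characteristic function $\Phi^{\rm ref}$ has no zero in $[-1,1]$. The choice of this band is a choice of units. Let

$$\mathcal Q=\{Q:\ \Pr(|X-X_0|>\eta)\le\eta\text{ for some coupling of }X\sim Q,\ X_0\sim Q_0\}.$$

Here $\eta\in(0,1/4]$ is fixed and small enough for Lemma 2. A fraction $\eta$ of the mass is arbitrary, so no moment is controlled. The offsets hide location, so we use the pseudometric and risk

$$d(F,F')=\inf_{v\in\mathbb R}\|F(t)-e^{ivt}F'(t)\|_{L^2[0,1]},\qquad R_N(\mathcal D)=\inf_{\widehat\Phi}\sup_{Q\in\mathcal Q}\mathbb E\,d(\widehat\Phi,\Phi)^2.$$

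We write $e(x)=e^{2\pi ix}$ and $\mathcal Ff(t)=\int e^{itx}f(x)\,dx$. The distance from $x$ to the nearest integer is $\|x\|$. Constants in $\lesssim$ and $\asymp$ may depend on $Q_0$, $\eta$, $\mathcal D$ and other fixed parameters, but never on $N$ or $Q$.

### 2.2 Phase structure of replicate contrasts

A contrast transforms an odd phase function $\theta$ into $A_p\theta(t)=\sum_i\theta(p_it)-\theta(t)$. Put $s_i=\log_2(1/p_i)$ and define

$$u_\tau(t)=t\,e(-\tau\log_2|t|),\qquad G_p(\tau)=\sum_ip_ie(\tau s_i)-1,\qquad \delta(\tau)^2=\sum_{p\in\mathcal D}|G_p(\tau)|^2.$$

**Proposition 1 (Log-periodic modes).** *For complex $\tau$ we have $A_pu_\tau=G_p(\tau)u_\tau$. For real $\tau,\tau'$,*

$$\delta(\tau-\tau')\le2\delta(\tau)+2\delta(\tau').\tag{1}$$

*Proof.* The first claim follows from $u_\tau(p_it)=p_ie(\tau s_i)u_\tau(t)$. For the second, expand

$$G_p(\tau+\tau')=G_p(\tau)+G_p(\tau')+\sum_ip_i(e(\tau s_i)-1)(e(\tau's_i)-1).$$

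Since $\sum_ip_i|e(\tau s_i)-1|^2=-2\operatorname{Re}G_p(\tau)$, the last sum has modulus at most $|G_p(\tau)|+|G_p(\tau')|$. Apply Minkowski's inequality and note that $\delta$ is even. □

The mode $u_0(t)=t$ is a translation. Since $G_{1/2}(\tau)=e(\tau)-1$, the PTSR contrast also annihilates every $u_k$ with $k\in\mathbb Z$. We measure how poorly a design sees a mode by

$$w(\tau)=\frac1{1+N\delta(\tau)^2}.$$

## 3 Periodic phase recovery

In this section $\mathcal D$ contains $C_{1/2}$. That contrast determines the phase up to a periodic component, which we estimate from the other contrasts.

### 3.1 Estimating modulus and contrast phases

**Lemma 2 (Local logarithm).** *Let $m_*$ be the largest number of replicates in a contrast. If $\eta$ is small enough in terms of $Q_0$ and $m_*$, then for each $Q\in\mathcal Q$ there are real functions $\Lambda$ and $\omega_p$ such that, on $[-1,1]$,*

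$$\Phi=\Phi^{\rm ref}\exp(\mathcal F\Lambda),\quad \|\Lambda\|_1\le\frac1{5m_*},\qquad 1/\Phi_p=\mathcal F\omega_p,\quad\|\omega_p\|_1\lesssim1.$$

Appendix A.1 gives the proof. On this band, with the principal argument,

$$\theta:=\operatorname{Arg}(\Phi/\Phi^{\rm ref})=\operatorname{Im}\mathcal F\Lambda,\qquad \beta_p:=\operatorname{Arg}(\Phi_p/\Phi_p^{\rm ref})=A_p\theta,\qquad|\beta_p|\le1/5.$$

Let $\widehat\Phi_p$ be the empirical characteristic function of $C_p$. Put $\widehat\beta_p=\operatorname{Arg}(\widehat\Phi_p/\Phi^{\rm ref}_p)$, with $\operatorname{Arg}0=0$. Estimate $|\Phi(t)|$ by $\widehat r(t)=(N^{-1}\sum_n\cos tD_n)_+^{1/2}$.

### 3.2 Isolating the periodic component

For $s\ge0$ set $g(s)=2^s\theta(2^{-s})$ and $b_p(s)=2^s\beta_p(2^{-s})$. Then

$$b_p(s)=\sum_ip_ig(s+s_i)-g(s),\qquad b_{1/2}(s)=g(s+1)-g(s).$$

Let $P$ be the 1-periodic extension of $g|_{[0,1)}$, with Fourier coefficients $P_k$. Telescoping gives

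$$g=P+Sb_{1/2},\qquad (Sb)(s)=\sum_{l=1}^{\lfloor s\rfloor}b(s-l).\tag{2}$$

Substituting (2) into $b_p$ yields

$$z_{p,k}:=\int_0^1\Big[b_p(s)-\sum_ip_i(Sb_{1/2})(s+s_i)\Big]e(-ks)\,ds=G_p(k)P_k.\tag{3}$$

We invert (3) by ridge regression.

**Algorithm 1 (Periodic phase recovery).**

1. Compute $\widehat r$ and $\widehat b_p(s)=2^s\widehat\beta_p(2^{-s})$.
2. Obtain $\widehat z_{p,k}$ by inserting the functions $\widehat b_p$ into the integral in (3).
3. Set $\widehat P_0=0$ and $\widehat P_k=Nw(k)\sum_p\overline{G_p(k)}\,\widehat z_{p,k}$ for $k\ne0$.
4. Set $\widehat g=\widehat P+S\widehat b_{1/2}$ and $\widehat\theta(t)=t\,\widehat g(\log_2(1/t))$.
5. Return $\widehat\Phi=\widehat r\,e^{i\widehat\theta}\,\Phi^{\rm ref}/|\Phi^{\rm ref}|$.

The multipliers in step 3 are bounded and conjugate-symmetric, so $\widehat P$ is a real periodic $L^2$ function.

## 4 Results

Table 1 summarizes the moment-free rates. Proofs are in Appendices A–D. All lower bounds remain valid if the law of $D$ is supplied exactly.

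**Table 1: Minimax risk.** Pair differences are available in every row.

| Contrasts | $R_N$ |
|---|---|
| Any one contrast | $\asymp1$ |
| $C_{1/2}$ and $C_{(1/3,1/3,1/3)}$ | Equation (5); always $\gtrsim N^{-1/2}$ |
| $C_{1/2}$ and $C_a$ | $\gtrsim N^{-3/4}$ for all $a$; $N^{-3/4+o(1)}$ for almost all $a$ |
| Any two triple contrasts | $\gtrsim(\log N)/N$ |
| $C_{1/2}$, $C_a$ and $C_b$ | $\asymp1/N$ for almost all $(a,b)$ |

### 4.1 A formula for the risk

Define

$$\rho_N=\max_{k\ge1}\frac{w(k)}k,\qquad \bar\rho_N=\sup_{K\ge1}\frac1K\sum_{k=1}^Kw(k).$$

**Theorem 3 (Risk of a design).** *If $\mathcal D$ contains $C_{1/2}$, then*

$$\rho_N\lesssim R_N(\mathcal D)\lesssim\bar\rho_N\lesssim\rho_N\log N,$$

*and Algorithm 1 attains the bound $\bar\rho_N$. Moreover, $R_N(\mathcal D)\asymp1/N$ if and only if*

$$\sup_{K\ge1}\frac1K\sum_{k=1}^K\delta(k)^{-2}<\infty.\tag{4}$$

The factor $1/k$ in $\rho_N$ requires no smoothness assumption. It appears because a law has finite mass. The mode $u_k$ can have amplitude at most of order $k^{-1/2}$, and this order is reached by placing mass at distance about $k$.

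### 4.2 The number of triple contrasts

**Theorem 4 (One, two and three contrasts).**

*(a) For every contrast $p$, $R_N(\{C_p\})\asymp1$.*

*(b) For every $a$, $R_N(\{C_{1/2},C_a\})\gtrsim N^{-3/4}$. For almost every $a$ this risk is $N^{-3/4+o(1)}$.*

*(c) For every $a$ and $b$, $R_N(\{C_a,C_b\})\gtrsim(\log N)/N$.*

*(d) For almost every $(a,b)$, $R_N(\{C_{1/2},C_a,C_b\})\asymp1/N$. The same rate holds for the six explicit triple contrasts with $a_j=2^{-2^{j/6}}$, $0\le j\le5$.*

The upper bounds do not use independence between the samples of different contrasts. Hence retaining whole triples also gives the rate $1/N$, and the slower rates are caused by the projection.

### 4.3 Equal-weight contrasts

The two PTSR statistics are the first two Helmert contrasts. Let $\mathcal H_r$ continue that sequence up to $r$ replicates, with $p=(1/m,\dots,1/m)$ for $2\le m\le r-1$.

Let $\mu$ be the irrationality exponent of $\log_23$. This is the supremum of those $x$ for which $\|k\log_23\|\le k^{1-x}$ holds infinitely often. It is at least 2, and it is finite by Baker (1975, Theorem 3.1).

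**Theorem 5 (Helmert designs).** *For $r\in\{4,5\}$,*

$$R_N(\mathcal H_r)\asymp\max_{k\ge1}\frac1{k\,(1+N\|k\log_23\|^2)}\gtrsim N^{-1/2},\tag{5}$$

$$\liminf_{N\to\infty}\frac{\log(1/R_N(\mathcal H_r))}{\log N}=\frac1{2(\mu-1)}.$$

*For $r\in\{6,7\}$, $R_N(\mathcal H_r)\gtrsim(\log N)/N$.*

Thus the pair–triple–quadruple risk is $N^{-1/2+o(1)}$ exactly when $\mu=2$. Helmert designs cannot reach the parametric rate with fewer than eight replicates.

### 4.4 Tail bounds and reflection selection

A tail bound limits how long a log-periodic phase can persist as $t\to0$. This can restore consistency for the original design.

**Theorem 6 (Pair–triple risk).** *Let $1\le\alpha<2$, and suppose $\Pr(|X_0|>x)=O(x^{-\alpha})$. Restrict $\mathcal Q$ to laws with $\Pr(|X|>x)\le Bx^{-\alpha}$ for all $x>0$, where $B$ is a sufficiently large constant. The minimax risk of $\{C_{1/2}\}$ is then of order $N^{-2(\alpha-1)/\alpha}$.*

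This is the square of the rate for estimating a mean under an $\alpha$-th moment bound (Devroye et al., 2016), although the target here is bounded and free of location. At the PTSR benchmark index $\alpha=1.5$, it is $N^{-2/3}$.

The obstruction persists when only the orientation is unknown. Write $\mathcal RQ$ for the law of $-X$.

**Corollary 7 (Hidden orientation).** *Let $Q_0$ be symmetric. For each $N$ there is a law $Q$ with $Q,\mathcal RQ\in\mathcal Q$ and $d(\Phi,\overline\Phi)^2\gtrsim\rho_N$, such that every test between $Q$ and $\mathcal RQ$ has average error at least $1/4$. In the setting of Theorem 6, the same holds with squared separation of order $N^{-2(\alpha-1)/\alpha}$.*

## 5 Related work

**Replicated measurements.** The selection guarantee for PTSR (Anonymous, 2027) assumes a phase score with positive mean. Our results are consistent with it and show how much asymmetry can escape every such score outside a parametric family. For independent random offsets, Li and Vuong (1998) and Comte and Kappus (2015) prove upper bounds under moment conditions, and Neumann (2007) proves consistency without rates. The dyadic telescoping used for the upper bound in Theorem 6 goes back to Hall and Yao (2003).

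**Linear forms.** Building counterexamples from zeros of exponential polynomials is Linnik's method (Kagan et al., 1973), and log-periodic exponents occur in Lévy's semistable laws. Theorem 4(a) applies these classical ideas. It is also classical that incommensurable dilations remove a periodic ambiguity. For forms with positive coefficients, Belomestny (2003a) studies uniqueness, and Belomestny (2003b) gives upper risk bounds under a moment condition. We know of no earlier minimax rates for finite families of zero-sum forms.

**Diophantine inverse problems.** The closest precedent for our rates is periodic boxcar deconvolution (Johnstone and Raimondo, 2004), including its multichannel version (Pensky and Sapatinas, 2011). There, small divisors govern a linear Gaussian problem over a smoothness class. Our observation map is nonlinear and our class imposes no smoothness. The additional tools are a weighted bound for phase coefficients (Lemma 8) and probability laws that attain its scale (Lemmas 9 and 10).

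## 6 Conclusion

Without tail assumptions, the value of a scalar contrast depends on the arithmetic of its weights. Three triple contrasts attain the parametric rate, and fewer cannot.

The results concern a fixed band and a fixed neighbourhood, and the estimator uses $Q_0$ to choose a branch of the argument. Two quantitative questions remain open. One is the exact order of $R_N$ within the logarithmic window of Theorem 3. The other is whether two triple contrasts, both different from $C_{1/2}$, can come within logarithmic factors of $1/N$.

## A Risk of the estimator

### A.1 Proof of Lemma 2

Wiener's lemma gives $\omega\in L^1$ with $\mathcal F\omega=1/\Phi^{\rm ref}$ on $[-1,1]$. Its real part has the same property, so take $\omega$ real. The coupling defining $\mathcal Q$ shows that $f=\omega*(Q-Q_0)$ satisfies

$$\|f\|_1\le\sup_{|x|\le\eta}\|\omega(\cdot-x)-\omega\|_1+2\eta\|\omega\|_1.$$

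This is at most $1/(10m_*)$ for small $\eta$. On the band, $\Phi/\Phi^{\rm ref}=1+\mathcal Ff$, so we may take $\Lambda=\sum_{j\ge1}(-1)^{j-1}f^{*j}/j$.

Next, $1/\Phi=\mathcal F\omega\cdot\exp(-\mathcal F\Lambda)$ is the transform of a real function of $L^1$ norm at most $\|\omega\|_1e^{\|\Lambda\|_1}$. Reflection, dilation and convolution produce $\omega_p$. □

### A.2 A weighted bound for phase coefficients

We use van der Corput's estimates (Stein, 1993, Chapter VIII). Let $V=\sup|a|+\int|a'|$ on an interval. Then $|\int ae^{i\varphi}|\lesssim V/\kappa$ if $\varphi'$ is monotone and $|\varphi'|\ge\kappa$. Also, $|\int ae^{i\varphi}|\lesssim V/\sqrt\kappa$ if $|\varphi''|\ge\kappa$. The constants are absolute.

**Lemma 8.** *Let $I\subset[0,\infty)$ be a fixed bounded interval, and let $F(t)=\int\sin(tx)f(x)\,dx$ with $f\in L^1$. Then*

$$\sum_{k\ne0}w(k)\Big|\int_I2^sF(2^{-s})e(-ks)\,ds\Big|^2\lesssim\bar\rho_N\|f\|_1^2.$$

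*Proof.* Put $J_k(x)=\int_I2^se^{i\varphi(s)}ds$, where $\varphi(s)=x2^{-s}-2\pi ks$. The derivative $\varphi'$ is monotone. There is $H=H(I)$ such that $|\varphi'|\ge|k|$ unless $|k|\le|x|\le H|k|$. In that remaining range, $|\varphi''|\gtrsim|k|$. Hence

$$|J_k(x)|^2\lesssim k^{-2}+|k|^{-1}\mathbf 1\{|k|\le|x|\le H|k|\}.$$

Dyadic summation gives $\sum_{k\ne0}w(k)k^{-2}\lesssim\bar\rho_N$. The second term contributes at most $(H/|x|)\sum_{1\le|k|\le|x|}w(k)\le2H\bar\rho_N$. Thus $\sum_{k\ne0}w(k)|J_k(x)|^2\lesssim\bar\rho_N$ uniformly in $x$.

The integral in the lemma equals $(2i)^{-1}\int[J_k(x)-J_k(-x)]f(x)\,dx$. Minkowski's inequality finishes the proof. □

### A.3 Proof that $R_N\lesssim\bar\rho_N$

**Linearization.** Put $\xi_p=\widehat\Phi_p/\Phi_p-1$. It is an average of bounded centred variables, so $\mathbb E|\xi_p|^2\lesssim N^{-1}$ and $\mathbb E|\xi_p|^4\lesssim N^{-2}$ uniformly on $[0,1]$. We have

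$$\widehat\beta_p-\beta_p=\operatorname{Im}\xi_p+O(|\xi_p|^2),\qquad|\widehat\beta_p-\beta_p|\lesssim|\xi_p|.\tag{6}$$

Indeed, if $|\xi_p|\le1/2$ the difference equals $\operatorname{Arg}(1+\xi_p)$. Otherwise both bounds follow because arguments are bounded.

**Coefficient noise.** By (3), $\widehat z_{p,k}-z_{p,k}$ is a combination of boundedly many integrals

$$\int_I2^s(\widehat\beta_q-\beta_q)(2^{-s})e(-ks)\,ds,\qquad q\in\{p,1/2\}.$$

The coefficients have modulus at most one. The intervals $I\subset[0,\infty)$ have length at most one and do not depend on $k$.

By Lemma 2, $\operatorname{Im}\xi_q(t)$ is the average of $N$ independent copies of

$$\operatorname{Im}\frac{e^{itC_q}}{\Phi_q(t)}=\int\sin(tx)\,\omega_q(x-C_q)\,dx.$$

This random function has mean zero, and Lemma 8 applies to each realization. For the quadratic remainder in (6), use Bessel's inequality and $w\le1$. Together these give

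$$\sum_{k\ne0}w(k)\,\mathbb E|\widehat z_{p,k}-z_{p,k}|^2\lesssim\bar\rho_N/N+N^{-2}.\tag{7}$$

**Ridge error.** Since $Nw\delta^2=1-w$,

$$\widehat P_k-P_k=-w(k)P_k+Nw(k)\sum_p\overline{G_p(k)}(\widehat z_{p,k}-z_{p,k}).$$

Cauchy–Schwarz gives

$$|\widehat P_k-P_k|^2\le2w(k)|P_k|^2+2Nw(k)\sum_p|\widehat z_{p,k}-z_{p,k}|^2.$$

Sum over $k\ne0$. Apply Lemma 8 with $f=\Lambda$ to the first term and (7) to the second. As $\bar\rho_N\ge w(1)\gtrsim1/N$, we obtain

$$\mathbb E\|\widehat P-P+P_0\|^2_{L^2[0,1]}\lesssim\bar\rho_N.$$

**Reconstruction.** For $t=2^{-s}$, equation (2) gives

$$\widehat\theta(t)-\theta(t)+P_0t=t(\widehat P-P+P_0)(s)+\sum_{l=1}^{\lfloor s\rfloor}2^{-l}(\widehat\beta_{1/2}-\beta_{1/2})(2^lt).$$

By periodicity, the first term has expected squared $L^2(dt)$ norm $O(\bar\rho_N)$. By (6), the second has second moment $O(1/N)$ at every $t$. Finally, $\big|\widehat r-|\Phi|\big|\le\big|\widehat r^2-|\Phi|^2\big|/|\Phi|$ has second moment $O(1/N)$. Comparing $\widehat\Phi$ with $e^{-iP_0t}\Phi$ proves the bound. □

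## B Lower bounds

In this appendix $\mathcal D$ is arbitrary and need not contain $C_{1/2}$.

### B.1 Laws with prescribed phase

Let $W$ be a small multiple of a variable with density proportional to $(\sin x/x)^4$. It is symmetric and has finite variance. Choose the multiple so that $\Pr(|W|>\eta)\le\eta/2$ and its characteristic function satisfies $\Phi^W\ge1/2$ on $[-1,1]$. This function vanishes outside some $[-T,T]$ with $T\ge1$. Fix a smooth even $\chi$ that equals one on $[-T,T]$ and vanishes outside $(-2T,2T)$.

Let $\lambda>0$ be even with $\int\lambda=\eta/2$. Let $\nu$ be real and odd with $|\nu|\le\lambda$, and write $\mathcal F\nu=ih$. Define $Q_\nu$ as the law of the independent sum $X_0+W+Y$, where $Y$ is compound Poisson with jump intensity $\lambda+\nu$. Since $\Pr(Y\ne0)\le\eta/2$, we have $Q_\nu\in\mathcal Q$. Its characteristic function is

$$\Phi^\nu=\Phi^{\rm ref}\,\Phi^W\exp(\mathcal F\lambda-\eta/2)\,e^{ih}.$$

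The law of $D$ does not depend on $\nu$. If $Q_0$ is symmetric, then $Q_{-\nu}=\mathcal RQ_\nu$.

**Lemma 9 (Information and separation).** *Let $\nu,\nu'$ be two such perturbations of the same $\lambda$, with phases $h,h'$.*

*(i) Suppose that for each $p$ there is a real odd $\nu_p$ with $|\nu_p|\le\lambda/2$ and $\mathcal F\nu_p=iA_ph$ on $[-T,T]$, and likewise $\nu'_p$ for $h'$. Then the Kullback–Leibler divergence between the two data laws is at most $2N\sum_p\int(\nu_p-\nu'_p)^2/\lambda$.*

*(ii) We have $d(\Phi^\nu,\Phi^{\nu'})\gtrsim\inf_v\|h-h'-vt\|_{L^2[0,1]}$, uniformly in $\lambda$.*

*(iii) If $h-h'=\sum_jc_j\operatorname{Re}u_{\tau_j}$ on $[1/4,1]$, with $1$-separated $\tau_j\ge1$, then $d(\Phi^\nu,\Phi^{\nu'})^2\gtrsim\sum_jc_j^2$.*

*Proof.* (i) The contrast has characteristic function $\Psi_p\exp(\mathcal F\lambda-\eta/2+iA_ph)$. Here $\Psi_p$ is a characteristic function that does not depend on $\nu$ and vanishes outside $[-T,T]$. We may therefore replace $iA_ph$ by $\mathcal F\nu_p$ on the whole line.

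So $C_p$ is distributed as fixed independent noise plus the sum of a Poisson process of intensity $\lambda+\nu_p$. The divergence between Poisson processes with intensities $f,f'$ is

$$\int\big(f\log(f/f')-f+f'\big)\le\int(f-f')^2/f'.$$

Data processing and independence give the claim.

(ii) The common modulus is bounded below on $[0,1]$, and $f=h-h'$ satisfies $|f|\le\eta\le1/4$. For $|v|\le1$, we have $|e^{if}-e^{ivt}|\ge(2/\pi)|f-vt|$. For $|v|>1$,

$$\|e^{ivt}-1\|_2^2=2-2(\sin v)/v>1/4,$$

so $\|e^{if}-e^{ivt}\|_2\ge1/4\ge\|f\|_2$.

(iii) Ingham (1936) proves that $\int_0^2|\sum_ja_je(x_js)|^2ds\gtrsim\sum_j|a_j|^2$ for $1$-separated real $x_j$, with an absolute constant. Substitute $t=2^{-s}$ in (ii) and use the frequencies $0,\pm\tau_j$. □

### B.2 The mass required by one mode

**Lemma 10.** *For real $\tau\ge1$ there is an odd complex function $\psi_\tau$ with*

$$\mathcal F\psi_\tau=i\chi u_\tau,\qquad|\psi_\tau(x)|\lesssim\frac{\tau^{3/2}}{\tau^2+x^2}.$$

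*Proof.* Set $\psi_\tau(x)=\pi^{-1}\int_0^\infty\chi(t)u_\tau(t)\sin(tx)\,dt$. The identity follows by Fourier inversion once the bound is proved. With $\vartheta=2\pi\tau/\log2$, it suffices to bound

$$\int_0^\infty t\chi(t)e^{i\varphi(t)}dt,\qquad\varphi(t)=\pm xt-\vartheta\log t.$$

Since $\varphi''=\vartheta/t^2\gtrsim\vartheta$ on the support, this is $O(\vartheta^{-1/2})$. That settles the range $|x|\le\vartheta$.

For $|x|>\vartheta$, put $t_0=2\vartheta/|x|$. Split the amplitude, by a smooth cutoff at scale $t_0$, into parts supported in $t\le2t_0$ and $t\ge t_0$. The first part has supremum and variation $O(t_0)$, and $\varphi''\ge\vartheta/(4t_0^2)$ there. It contributes $O(t_0^2\vartheta^{-1/2})=O(\vartheta^{3/2}x^{-2})$.

The $j$-th derivative of the second part is $O(t^{1-j})$. On its support $|\varphi'|\ge|x|/2$, and $(1/\varphi')^{(j)}=O(|x|^{-1}t^{-j})$. Three integrations by parts bound its contribution by a constant times $|x|^{-3}\int_{t_0}^\infty t^{-2}dt\le x^{-2}$. □

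### B.3 A bound for every design

**Proposition 11.** *Let $K\ge1$, and let $\tau_j\in[K,2K]$ be $1$-separated with $\sum_j\sqrt{w(\tau_j)}\le1$. Then $R_N\gtrsim K^{-1}\sum_jw(\tau_j)$, uniformly in $K$ and the $\tau_j$.*

*Proof.* Take $\lambda(x)=\eta K/(2\pi(K^2+x^2))$. Lemma 10 gives $|\psi_{\tau_j}|\lesssim\sqrt K\lambda$. Put $c_j=\epsilon\sqrt{w(\tau_j)/K}$. For each sign vector $\sigma$, define

$$\nu^\sigma=\sum_j\sigma_jc_j\operatorname{Re}\psi_{\tau_j},\qquad\nu_p^\sigma=\sum_j\sigma_jc_j\operatorname{Re}\big(G_p(\tau_j)\psi_{\tau_j}\big).$$

For a small constant $\epsilon$, all these functions are bounded in modulus by $\lambda/2$. The phase of $\nu^\sigma$ is $\chi\sum_j\sigma_jc_j\operatorname{Re}u_{\tau_j}$, so Proposition 1 verifies the hypothesis of Lemma 9(i).

Changing sign $j$ costs divergence $O(\epsilon^2Nw(\tau_j)\delta(\tau_j)^2)=O(\epsilon^2)$. Decrease $\epsilon$ until this is at most $1/2$. Pinsker's inequality then bounds the total variation distance by $1/2$.

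We finish with Assouad's argument. Given $\widehat\Phi$, let $\widehat\sigma$ index a $d$-nearest member of the family. The triangle inequality and Lemma 9(iii) give

$$d(\widehat\Phi,\Phi^{\nu^\sigma})^2\gtrsim\sum_jc_j^2\,\mathbf 1\{\widehat\sigma_j\ne\sigma_j\}.$$

Under uniform signs, each event on the right has probability at least $1/4$. □

**Consequences for Theorem 3.** A single frequency $\tau=K=k$ gives $R_N\gtrsim\rho_N\gtrsim1/N$. This case uses only $Q_\nu$ and $Q_{-\nu}$, so it also proves the first claim of Corollary 7.

Suppose now that $R_N\lesssim1/N$. The single-frequency bound forces $\delta(k)>0$ for all $k\ge1$. Fix $K$ and apply Proposition 11 to the integers in $[K,2K)$. Its hypothesis holds for large $N$, and letting $N\to\infty$ gives $\sum_{K\le k<2K}\delta(k)^{-2}\lesssim K$. Dyadic summation yields (4). Conversely, (4) implies $\bar\rho_N\lesssim1/N$.

**Proof of Theorem 4(a).** The entire function $G_p$ has an isolated zero at 0. Dirichlet's theorem gives integers $k_j\to\infty$ with $\|k_js_i\|\to0$ for all $i$. Then $G_p(\cdot+k_j)\to G_p$ locally uniformly, and Hurwitz's theorem gives zeros $k_j+o(1)$.

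Fix such a zero $\tau$ with $j$ large. Then $u_\tau(t)=\operatorname{sign}(t)|t|^z$, where $\operatorname{Re}z>1/2$ and $\operatorname{Im}z\ne0$. The function $h=\epsilon\chi\operatorname{Re}u_\tau$ lies in the Sobolev space $H^1$, so $ih=\mathcal F\nu$ for a real odd $\nu\in L^1$. For small $\epsilon$, choose an admissible $\lambda\ge|\nu|$.

Since $A_ph=0$ on $[-T,T]$, the laws $Q_{\pm\nu}$ generate identically distributed data. As $h$ is not linear on $[0,1]$, Lemma 9(ii) separates them by a fixed positive distance. The upper bound follows from $\widehat\Phi=0$. □

## C Arithmetic of the designs

### C.1 Gaps between poorly observed modes

The first part of the next lemma completes the proof of Theorem 3.

**Lemma 12.** *(i) We have $\bar\rho_N\lesssim\rho_N\log N$.*

*(ii) Suppose $\delta(k)\gtrsim k^{-\gamma}$ for all $k\ge1$. If $0<\gamma<1/2$, then (4) holds. If $\gamma\ge1/2$, then $\rho_N\lesssim N^{-1/(2\gamma)}$.*

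*Proof.* (i) If $k<l$ and $w(k),w(l)\ge y$, then (1) gives $w(l-k)\ge y/16$. Hence $l-k\ge y/(16\rho_N)$. Since $w(0)=1$, at most $16K\rho_N/y$ integers in $[1,K]$ have $w\ge y$. Therefore

$$\bar\rho_N\le\int_0^1\min(1,16\rho_N/y)\,dy\lesssim\rho_N\log N,$$

where we used $\rho_N\gtrsim1/N$.

(ii) By (1), the set $\{k\ge0:\delta(k)\le y\}$ has gaps $\gtrsim y^{-1/\gamma}$. It contains 0, so it has $O(Ky^{1/\gamma})$ elements in $[1,K]$. The averages in (4) are thus $O(1+\int_0^1y^{1/\gamma-3}dy)$, which is finite for $\gamma<1/2$. For $\gamma\ge1/2$, use $w(k)/k\lesssim\min(k^{-1},k^{2\gamma-1}/N)$. □

**Lemma 13 (Logarithmic obstruction).** *Let $\delta_j=\min_{[j,j+1]}\delta$. Suppose that $\#\{0\le j<K:\delta_j\le y\}\gtrsim Ky^2$ for all integers $K\ge1$ and all $0<y\le y_0$. Then $R_N\gtrsim(\log N)/N$.*

*Proof.* We may assume $N$ is large. Let $K$ be the largest power of two not exceeding $N^{1/4}$, and let $\tau_j\in[j,j+1]$ attain $\delta_j$. Omitting $j=0$ preserves the assumed count when $y$ exceeds a large multiple of $K^{-1/2}$. Integrating that count against $2y^{-3}dy$ gives

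$$\sum_{1\le j<K}\delta_j^{-2}\gtrsim K\log K.$$

If $w(\tau_j)\ge K^{-2}$ for some $1\le j<K$, Proposition 11 gives $R_N\gtrsim K^{-3}\ge N^{-3/4}$, which suffices.

Otherwise $w(\tau_j)\ge1/(2N\delta_j^2)$ for all these $j$, and $\sum_j\sqrt{w(\tau_j)}\le1$. Apply Proposition 11 to each dyadic block of indices, treating even and odd indices separately. Summing over the blocks yields $KR_N\gtrsim\sum_jw(\tau_j)\gtrsim K(\log K)/N$. □

### C.2 Lower bounds for triple contrasts

If $x\equiv\tau s_1$ and $x'\equiv\tau s_2$ modulo one, then

$$G_a(\tau)=2\pi i\big(ax+(1-a)x'\big)+O(x^2+x'^2).$$

For $0<y\le1$, cover $[0,1)^2$ by $O(y^{-3/2})$ disjoint rectangles. Give them width $cy$ in the direction $(a,1-a)$ and length $c\sqrt y$, with $c$ small. Colour $\tau$ by the rectangle containing the fractional parts of $(\tau s_1,\tau s_2)$. Two numbers of the same colour satisfy $|G_a(\tau-\tau')|\le y/2$.

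**Lower bound in Theorem 4(b).** Take $y=N^{-1/2}$ and colour the nonnegative integers. The pigeonhole principle gives $1\le k\lesssim N^{3/4}$ with $\delta(k)=|G_a(k)|\le N^{-1/2}$. Hence $\rho_N\gtrsim N^{-3/4}$. □

**Proof of Theorem 4(c).** Colour $[0,K]$ using both contrasts, with $O(y^{-3})$ colours. Some colour class has measure $\gtrsim Ky^3$. Subtract from it one of its points that has at least half of the class to its right. This shows that $\{\tau\in[0,K]:\delta(\tau)\le y\}$ has measure $\gtrsim Ky^3$.

Let $y\le\min(a,1-a)/2$. Taking real parts, $|G_a(\tau)|\le y$ forces $\cos(2\pi\tau s_i)\ge1/2$ for $i=1,2$. These two conditions define boundedly many subintervals of any unit interval. On each of them,

$$(\operatorname{Im}G_a)'\ge\pi\big(as_1+(1-a)s_2\big)>0.$$

So each unit interval contains measure $O(y)$ of the set $\{\delta\le y\}$. That set therefore meets $\gtrsim Ky^2$ unit intervals in $[0,K]$, and Lemma 13 applies. □

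### C.3 Almost every triple contrast

Parametrize $a$ by $s=s_1$. Then $s_2=f(s)$, where $f(s)=-\log_2(1-2^{-s})$. This function has $f'(s)=-a/(1-a)$ and $f''>0$. For a compact interval $I'\subset(0,\infty)$, put

$$n_k(y)=\#\{j\in\mathbb Z:\ j/k\in I',\ \|kf(j/k)\|<y\}.$$

We need two counting bounds. Huang (2015, Theorem 3) proves that if $f''$ is Lipschitz and bounded away from zero, then for $0<y\le1/2$, integers $K>1$ and every $\epsilon>0$,

$$\sum_{k\le K}n_k(y)=|I'|yK^2+O\big(y^{1/2}\log(1/y)K^{3/2}+K^{1+\epsilon}\big).\tag{8}$$

The second bound is classical:

$$n_k(y)\lesssim yk+k^{2/3}.\tag{9}$$

Indeed, the second-derivative test for exponential sums gives $|\sum_{j/k\in I'}e(lkf(j/k))|\lesssim\sqrt{lk}$ for $l\ge1$. The Erdős–Turán inequality then gives $n_k(y)\lesssim yk+k/H+\sqrt{Hk}$ for each integer $H\ge1$ (Montgomery, 1994, Chapters 1 and 3). Take $H\asymp k^{1/3}$.

**Lemma 14.** *Let $I$ be a compact interval in the interior of $I'$. There is a constant $c$ such that, for large $k$ and $0<y\le1$,*

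$$\operatorname{meas}\{s\in I:|G_a(k)|\le y\}\lesssim\frac{\sqrt y}k\,n_k(cy).$$

*Proof.* Suppose $|G_a(k)|\le y$. Write $ks=j+x$ and $kf(s)=l+x'$, with integers $j,l$ and $|x|,|x'|\le1/2$. The real part of $G_a(k)$ gives $x^2+x'^2\lesssim y$. The imaginary part then gives $|ax+(1-a)x'|\lesssim y$, that is, $|x'-f'(s)x|\lesssim y$. By Taylor's theorem,

$$kf(j/k)=l+x'-f'(s)x+O(x^2/k)=l+O(y).$$

Thus $j$ is counted by $n_k(cy)$, and $|s-j/k|\lesssim\sqrt y/k$. □

**Upper bound in Theorem 4(b).** Fix $2/3<\gamma<1$. Lemma 14 and (8) give, for large $K$,

$$\sum_{K\le k<2K}\operatorname{meas}\{s\in I:|G_a(k)|\le k^{-\gamma}\}\lesssim K^{1-3\gamma/2}.$$

This is summable over dyadic $K$. Also, $G_a(k)\ne0$ for all $k\ge1$ when $s$ is irrational. By Borel–Cantelli and exhaustion over $I$, almost every $a$ satisfies $\delta(k)\gtrsim k^{-\gamma}$. Lemma 12 and Theorem 3 give $R_N\lesssim N^{-1/(2\gamma)}\log N$. Let $\gamma\downarrow2/3$ along a sequence. □

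**Proof of Theorem 4(d).** By Lemma 14 and (9), the set $\{s\in I:|G_a(k)|\le k^{-2/5}\}$ has measure $O(k^{-8/15})$. Its Cartesian square has measure $O(k^{-16/15})$, which is summable. Hence $\delta(k)\gtrsim k^{-2/5}$ for almost every $(a,b)$. Lemma 12 gives (4).

For the explicit design we use Perron's theorem (Schmidt, 1980, Chapter II). It states that if $1,x_1,\dots,x_n$ is a basis of a real number field over $\mathbb Q$, then $\max_j\|kx_j\|\gtrsim k^{-1/n}$. Take $x_j=2^{j/6}$ for $1\le j\le5$. Since

$$|G_{a_j}(k)|\ge-\operatorname{Re}G_{a_j}(k)\gtrsim\|kx_j\|^2,$$

we again have $\delta(k)\gtrsim k^{-2/5}$. The design contains $a_0=1/2$, so Theorem 3 applies. □

### C.4 Proof of Theorem 5

Let $\ell=\log_23$. For $r\in\{4,5\}$ we have $\delta(k)=|e(k\ell)-1|\asymp\|k\ell\|$. Let $q$ be the least positive integer with $\|q\ell\|\le N^{-1/2}$. Dirichlet's theorem gives $q\le\sqrt N$, so $\rho_N\gtrsim1/q\ge N^{-1/2}$. To prove (5), it remains to show $\bar\rho_N\lesssim\rho_N$.

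For $K<q$, let $y=\|k_0\ell\|>N^{-1/2}$ be the minimum of $\|k\ell\|$ over $1\le k\le K$. The points $0,\ell,\dots,K\ell$ are $y$-separated modulo one. Therefore

$$\sum_{k=1}^Kw(k)\lesssim\sum_{j\ge1}\frac1{Nj^2y^2}\lesssim w(k_0)\le K\rho_N.$$

For $K\ge q$, any $q$ consecutive multiples of $\ell$ are $N^{-1/2}$-separated modulo one, so they contribute $O(1)$ to the sum. The total is $O(K/q)=O(K\rho_N)$. This proves (5).

For $\gamma>\mu-1$, Lemma 12 gives $\rho_N\lesssim N^{-1/(2\gamma)}$. For $0<\gamma<\mu-1$, infinitely many $k$ satisfy $\|k\ell\|\le k^{-\gamma}$. At $N=\lfloor k^{2\gamma}\rfloor$ these give $\rho_N\gtrsim1/k\asymp N^{-1/(2\gamma)}$. The formula for the lower limit follows.

For $r\in\{6,7\}$, we have $\delta(k)\lesssim\|k\log_23\|+\|k\log_25\|$. Partition the two-dimensional torus into $O(y^{-2})$ squares of side at most $cy$. One square contains $(k\log_23,k\log_25)$ for $\gtrsim Ky^2$ integers $0\le k<K$. Subtracting the smallest of them verifies the hypothesis of Lemma 13. □

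## D Proof of Theorem 6

### D.1 Upper bound

For $\alpha=1$ the bound is trivial, so let $1<\alpha<2$. The tail condition and $|e^{ix}-1-ix|\le2\min(|x|,x^2)$ give $\Phi(t)=1+it\,\mathbb EX+O(|t|^\alpha)$, with $\mathbb EX$ bounded. Writing $v=\mathbb EX-\mathbb EX_0$, we obtain

$$g(s)=v+O(2^{-(\alpha-1)s}),\qquad1-|\Phi_{1/2}(t)|^2\lesssim|t|^\alpha.$$

The variance of $\widehat\Phi_{1/2}$ is $(1-|\Phi_{1/2}|^2)/N$. Hence (6) gives $\mathbb E|\widehat b_{1/2}(s)-b_{1/2}(s)|^2\lesssim2^{(2-\alpha)s}/N$.

In Algorithm 1, replace $\widehat g$ by $-\sum_{l=0}^{J-1}\widehat b_{1/2}(s+l)$. The population version of this sum is $g(s)-g(s+J)$. Minkowski's inequality yields

$$\big(\mathbb E|\widehat g(s)-g(s)+v|^2\big)^{1/2}\lesssim2^{-(\alpha-1)(s+J)}+N^{-1/2}2^{(1-\alpha/2)(s+J)}.$$

Choose $2^J\asymp N^{1/\alpha}$ and multiply by $t=2^{-s}$. The phase error, after translation, is then $O(N^{-(\alpha-1)/\alpha})$ in root mean square, uniformly in $t$. The modulus is handled as in Appendix A.3.

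### D.2 Lower bound

Use Appendix B.1 with $\lambda(x)$ proportional to $(1+|x|)^{-1-\alpha}$. Given $n$ jumps, a union bound shows that $|Y|>x$ has probability $O(n^{1+\alpha}x^{-\alpha})$. Averaging over the Poisson count shows that every $Q_\nu$ satisfies the tail condition once $B$ is large.

Let $q(t)=[\chi(t)-\chi(2t)]\operatorname{Re}u_1(t)$. It is smooth, odd and compactly supported, so $iq=\mathcal F\psi$ for a real odd Schwartz function $\psi$. Let $L=2^J$ be the least power of two exceeding $8TN^{1/\alpha}$, and put

$$\nu(x)=\epsilon L^{1-\alpha}\sum_{j=0}^{J-1}4^{-j}\psi(2^{-j}x).$$

Since $|\psi(x)|\lesssim(1+|x|)^{-3}$,

$$\sum_{j<J}4^{-j}|\psi(2^{-j}x)|\lesssim\min\{(1+|x|)^{-2},\,L(1+|x|)^{-3}\}\le L^{\alpha-1}(1+|x|)^{-1-\alpha}.$$

Thus, for a small constant $\epsilon$, both $\nu$ and each of its summands are bounded in modulus by $\lambda/2$. Because $u_1(2t)=2u_1(t)$, the phase is

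$$h(t)=\epsilon L^{1-\alpha}\sum_{j<J}2^{-j}q(2^jt)=\epsilon L^{1-\alpha}[\chi(t)-\chi(Lt)]\operatorname{Re}u_1(t).$$

The bracket equals one on $[1/4,1]$. Lemma 9(iii) separates $Q_\nu$ from $Q_{-\nu}$ by squared distance $\gtrsim\epsilon^2L^{2-2\alpha}$.

The sum for $A_{1/2}h(t)=2h(t/2)-h(t)$ telescopes, and $q(t/2)=0$ on $[-T,T]$. In Lemma 9(i) we may therefore take

$$\nu_{1/2}(x)=-4\epsilon L^{-1-\alpha}\psi(2x/L),$$

which is minus the last summand of $\nu$. The divergence between the data laws is then at most a constant times

$$N\epsilon^2L^{-2-2\alpha}\int\psi(2x/L)^2(1+|x|)^{1+\alpha}dx\lesssim\epsilon^2NL^{-\alpha}\le\epsilon^2.$$

For small $\epsilon$, every test between the two laws has average error at least $1/4$. The risk is therefore $\gtrsim L^{2-2\alpha}\asymp N^{-2(\alpha-1)/\alpha}$. When $Q_0$ is symmetric the two laws are reflections of each other, which proves the second claim of Corollary 7. □
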